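\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newcommand{\act}{\mathrm{act}}
\newcommand{\loc}{\mathrm{loc}}
\newcommand{\glob}{\mathrm{glob}}

\begin{document}
\title{Realising Epistemic Coalition Pseudomodels:\\ How Many Actions and Local States?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Completeness proofs for epistemic coalition logic produce finite pseudomodels. These specify what each group knows and can enforce, but give the agents neither actions nor local states. We ask how many of each it takes to implement a pseudomodel with $n$ agents and $m$ states by a logically equivalent multi-agent system. For $n\ge 2$ and $m\ge 7$, the worst-case number of actions per agent is exactly $\binom{m}{\lfloor m/2\rfloor}$, independently of $n$. For large $n$ and $m\ge 2^{n/2}$, the worst-case number of local states per agent is $2^{\Theta(n)}m$, and that of global states is $2^{\Theta(n^2)}m^n$.
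\end{abstract}

\section{Introduction}

Coalition logic \cite{pauly} describes what groups of agents can bring about, and epistemic logic \cite{fhmv} describes what they know. {\AA}gotnes and Alechina \cite{aa11,aa19} proved completeness for the combination of the two, with common and distributed knowledge. Their proof satisfies every consistent formula in a finite \emph{pseudomodel}.

A pseudomodel assigns an indistinguishability relation and a family of enforceable sets directly to each group, subject to a few coherence conditions. In a concrete system both are derived from the individuals: a group knows what its members' local states reveal, and can enforce what its members' actions guarantee. A pseudomodel can therefore be read as a specification, which may say for example that
\begin{itemize}
\item any majority can enforce any outcome, while no minority can exclude one;
\item it takes two agents, any two, to have distributed knowledge of whether $p$, and it takes four to have distributed knowledge of whether $q$.
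\end{itemize}

This paper asks what it costs to implement such a specification. There are $2^n$ groups to serve, so one might expect the number of actions of an agent to grow quickly with the number $n$ of agents. We show that it need not grow at all. For $n\ge2$ agents and $m\ge7$ states, the worst case is exactly
\[ w(m)=\binom{m}{\lfloor m/2\rfloor} \]
actions per agent. This gives an optimal form of the representation theorem for effectivity functions. For knowledge, $2^{n-1}m$ local states per agent suffice. We show that a factor exponential in $n$ is unavoidable when $m\ge 2^{n/2}$, and that the number of global states can then be forced up to $2^{\Omega(n^2)}m^n$.

Representation theorems for effectivity functions are due to Moulin \cite{moulin}, Peleg \cite{peleg} and Pauly \cite{pauly}, with a correction for infinite domains in \cite{gjt}. The closest quantitative result we know is by Boros, Elbassioni, Gurvich and Makino \cite{begm}. Their number of actions is linear in the size of a list of coalition--set pairs generating the effectivity function. Such a list can be exponentially long in $n$ even for two outcomes. From these constructions we keep the ideas that agents form coalitions by making the same demand, and that a sum in a cyclic group settles the outcome. What is new is that an action names a whole chain of demands, and that the same actions also supply the summands.

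On the epistemic side, the standard way to turn a pseudomodel into a model is an infinite unravelling \cite{fhmv}. Goubault et al.\ \cite{gklr} give this loss of finiteness as a reason to work with pseudomodels directly. Bjorndahl and Sink \cite{bs} give a quadratic construction for the related task of making a model proper, in the language without distributed knowledge. When every group knows either everything or nothing, our problem is the \emph{weakly private secret sharing} of Beimel and Franklin \cite{bf}. For that problem, Beimel, Ishai, Kushilevitz and Li \cite{bikl} obtained shares of $O(n)$ bits. Our upper bound on local states is the counterpart of this for pseudomodels. It uses standard time-stamping techniques, and serves as the benchmark for our lower bounds, which are the new part. Lower bounds for perfect secret sharing, such as \cite{williamson}, rely on probabilistic privacy and do not apply here.

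Section~\ref{sec:back} fixes the definitions. Sections~\ref{sec:ability} and~\ref{sec:knowledge} treat ability and knowledge separately, and Section~\ref{sec:both} puts them together. Section~\ref{sec:concl} lists what remains undetermined.

\section{Background}\label{sec:back}

Throughout, $N=\{1,\dots,n\}$ is a set of $n\ge2$ agents and $\Theta$ is an infinite set of atoms. All sets of states, outcomes and actions are finite and non-empty.

\subsection{Effectivity Functions and Game Forms}

An \emph{effectivity function} over a set $S$ assigns a family $E(G)$ of subsets of $S$ to each $G\subseteq N$. It is \emph{playable} if:
\begin{description}
\item[E1] $\emptyset\notin E(G)$;
\item[E2] $S\in E(G)$;
\item[E3] if $S\setminus X\notin E(\emptyset)$ then $X\in E(N)$;
\item[E4] if $X\in E(G)$ and $X\subseteq Y\subseteq S$ then $Y\in E(G)$;
\item[E5] if $X\in E(G)$, $Y\in E(H)$ and $G\cap H=\emptyset$ then $X\cap Y\in E(G\cup H)$.
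\end{description}
By E2 and E5, $G\subseteq H$ implies $E(G)\subseteq E(H)$. Since $S$ is finite, they also imply that $E(\emptyset)$ has a least member. Hence playability coincides here with the true playability of \cite{gjt,aa11}.

A \emph{game form} over $S$ consists of action sets $A_1,\dots,A_n$ and a map $g:\prod_iA_i\to S$. A joint action $\tau\in\prod_{i\in G}A_i$ \emph{forces} $X$ if $g(\sigma)\in X$ for every profile $\sigma$ extending $\tau$. Let $E_g(G)$ consist of the sets forced by some joint action of $G$. The function $E_g$ is playable \cite{pauly}, and we say that $g$ \emph{represents} it.

\subsection{Pseudomodels and Systems}

The language is that of \cite{aa11}:
\[\phi::=p\mid\neg\phi\mid\phi\wedge\phi\mid[H]\phi\mid K_i\phi\mid C_G\phi\mid D_G\phi,\]
with $p\in\Theta$, $i\in N$, $H\subseteq N$ and $\emptyset\ne G\subseteq N$.

A \emph{pseudomodel} $M=(S,\{R_G\},E,V)$ consists of a set $S$ of states, an equivalence relation $R_G$ on $S$ for each non-empty $G$, a playable effectivity function $E(s)$ over $S$ for each state $s$, and a valuation $V:S\to2^\Theta$. It is required that $R_H\subseteq R_G$ whenever $G\subseteq H$. We write $[s]_G$ for the $R_G$-class of $s$. The operators $K_i$, $D_G$ and $C_G$ are the boxes of $R_{\{i\}}$, of $R_G$ and of the transitive closure of $\bigcup_{i\in G}R_{\{i\}}$. The formula $[H]\phi$ holds at $s$ iff the truth set of $\phi$ is in $E(s)(H)$.

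A \emph{system} (an epistemic concurrent game structure) consists of:
\begin{itemize}
\item a set $T$ of \emph{global states}, with a valuation;
\item for each agent $i$, a map $\ell_i$ on $T$, whose values are her \emph{local states};
\item for each agent $i$, a set $A_i$ of actions;
\item for each $t\in T$, a game form $o_t:\prod_iA_i\to T$.
\end{itemize}
Put $t\sim_Gu$ iff $\ell_i(t)=\ell_i(u)$ for all $i\in G$. In particular $\sim_\emptyset$ is the universal relation. Formulas are interpreted as above, using the relations $\sim_G$ and the effectivity functions $E_{o_t}$.

\subsection{Realisations and Their Cost}

\begin{definition}
A system \emph{realises} $M$ if there is a surjection $f:T\to S$ such that $t$ and $f(t)$ satisfy the same formulas, for all $t\in T$.
\end{definition}

Let $\act(n,m)$ be the least $c$ such that every pseudomodel with $n$ agents and at most $m$ states is realised by a system with at most $c$ actions per agent. Define $\loc(n,m)$ in the same way for local states per agent, and $\glob(n,m)$ for global states. Each of these measures leaves the other two resources unrestricted.

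The epistemic part of a realisation is captured by the following notion. A \emph{cover} of $M$ is a set $T$ with maps $\ell_1,\dots,\ell_n$ and a surjection $f:T\to S$ such that, for all non-empty $G$:
\begin{description}
\item[R1] if $t\sim_Gu$ then $f(t)\mathrel{R_G}f(u)$;
\item[R2] if $f(t)\mathrel{R_G}s$ then $f(u)=s$ for some $u\sim_Gt$.
\end{description}

\section{Realising Coalitional Ability}\label{sec:ability}

This section concerns a single effectivity function. We first describe a kind of action set that serves all playable functions at once, and then construct one of size $w(m)$.

\begin{theorem}\label{th:actions}
Let $n\ge2$ and $m\ge7$. Every playable effectivity function over at most $m$ outcomes is represented by a game form with $w(m)$ actions per agent. There is such a function for which no smaller number suffices.
\end{theorem}

A \emph{chain} is a family of sets linearly ordered by inclusion. It is \emph{safe} for $y$ if all its non-empty members contain $y$.

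\begin{definition}
Let $|S|=m$. A \emph{menu} for $S$ is a set $A$ together with, for each $a\in A$, a chain $\mathcal C_a$ of subsets of $S$ and a \emph{label} $h(a)\in\{0,\dots,m-1\}$, such that:
\begin{description}
\item[M1] every non-empty subset of $S$ belongs to some $\mathcal C_a$;
\item[M2] for every $y\in S$ and $z\in\{0,\dots,m-1\}$ there is $a$ such that $h(a)=z$ and $\mathcal C_a$ is safe for $y$.
\end{description}
\end{definition}

\begin{lemma}\label{lem:game}
If $A$ is a menu for $S$, then every playable $E$ over $S$ is represented by a game form in which each agent has action set $A$.
\end{lemma}

\begin{proof}
Identify $S$ with $\{0,\dots,m-1\}$, and let $Z$ be the least member of $E(\emptyset)$. The idea is that the agents who name a chain are granted the strongest demand in it to which they are jointly entitled.

For a joint action $\tau$ of a coalition $G$ and $a\in A$, let $X_a(\tau)$ be the least member of $\mathcal C_a\cup\{S\}$ that belongs to $E(\{i\in G:\tau_i=a\})$. It exists by E2 and is non-empty by E1. Put
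\[Y(\tau)=Z\cap\bigcap_{a\in A}X_a(\tau).\]
The coalitions $\{i\in G:\tau_i=a\}$ are pairwise disjoint and have union $G$. So $Y(\tau)\in E(G)$ by E5, and in particular $Y(\tau)\neq\emptyset$. For a profile $\sigma$, let $h(\sigma)=\sum_ih(\sigma_i)\bmod m$, and define
\[g(\sigma)=\begin{cases}h(\sigma)&\text{if }h(\sigma)\in Y(\sigma),\\ \min Y(\sigma)&\text{otherwise.}\end{cases}\]
In both cases $g(\sigma)\in Y(\sigma)$. We show that $E_g=E$.

\begin{description}
\item[$E(G)\subseteq E_g(G)$.] Let $X\in E(G)$. If $G=\emptyset$, every outcome lies in $Z\subseteq X$. Otherwise, by E1 and M1 there is $a$ with $X\in\mathcal C_a$. Let all members of $G$ play $a$. In any resulting profile $\sigma$ the agents playing $a$ form a superset $H$ of $G$, so $X\in E(H)$. Hence $g(\sigma)\in X_a(\sigma)\subseteq X$.

\item[$E_g(G)\subseteq E(G)$ for $G\ne N$.] Let $\tau$ be a joint action of $G$ that forces $X$. By E4 it suffices to show $Y(\tau)\subseteq X$. Let $y\in Y(\tau)$. Extend $\tau$ to a profile $\sigma$ by giving each agent outside $G$ an action whose chain is safe for $y$. There is at least one such agent, so by M2 we can also arrange that $h(\sigma)=y$.

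If nobody outside $G$ plays $a$, then $X_a(\sigma)=X_a(\tau)$, which contains $y$. If somebody outside $G$ plays $a$, then $X_a(\sigma)$ is $S$ or a non-empty member of a chain safe for $y$, and again contains $y$. Also $y\in Z$. Thus $y\in Y(\sigma)$, and so $y=g(\sigma)\in X$.

\item[$E_g(N)\subseteq E(N)$.] If $g(\sigma)\in X$, then $X$ meets $Z$. So $S\setminus X\notin E(\emptyset)$, and E3 gives $X\in E(N)$.\qedhere
\end{description}
\end{proof}

A chain of subsets of an $m$-element set is \emph{symmetric} if it has the form $X_j\subset X_{j+1}\subset\dots\subset X_{m-j}$ with $|X_i|=i$. Such a chain has exactly one member of size $\lfloor m/2\rfloor$. A partition of the power set into symmetric chains therefore has $w(m)$ parts, and it satisfies M1.

The difficulty is to obtain M2 without adding chains. We use the induction step of de Bruijn, van Ebbenhorst Tengbergen and Kruyswijk \cite{btk}, but start it from a cyclic partition on seven points. Cyclic partitions for a prime number of points are studied in \cite{gks}.

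\begin{lemma}\label{lem:menu}
For $m\ge7$, an $m$-element set has a menu of size $w(m)$.
\end{lemma}

\begin{proof}
By induction on $m$ we construct a labelled partition of the power set into symmetric chains that satisfies M2 and
\begin{description}
\item[M3] every point lies in the least member of some chain with at least two members.
\end{description}

\emph{Base case.} Take $S=\mathbb Z_7$ and the following five chains, with sets written as strings of digits:
\begin{gather*}
0\subset01\subset012\subset0123\subset01234\subset012345,\\
02\subset024\subset0246\subset01246,\qquad
03\subset036\subset0236\subset02356,\\
124\subset0124,\qquad 356\subset0356.
\end{gather*}
No two of these $18$ sets are translates of each other. Indeed, the pairs have differences $\pm1,\pm2,\pm3$, and so do the complements of the $5$-sets. The triples have the cyclic gap sequences $(1,1,5)$, $(2,2,3)$, $(3,3,1)$, $(1,2,4)$, $(1,4,2)$, and so do the complements of the $4$-sets. As $7$ is prime, each set has seven distinct translates. The $35$ translates of the five chains therefore partition the $126$ non-empty proper subsets. Add $\emptyset$ and $S$ to the untranslated first chain.

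Give label $z$ to the five chains translated by $z$. The sets $\{0\}$, $\{1,2,4\}$ and $\{3,5,6\}$ cover $\mathbb Z_7$, so M2 holds. The translates of $124\subset0124$ give M3.

\emph{Induction step.} Add a new point $e$. Each chain $X_j\subset\dots\subset X_{m-j}$ yields the \emph{long} chain
\[X_j\subset\dots\subset X_{m-j}\subset X_{m-j}\cup\{e\}\]
and, if it has at least two members, the \emph{short} chain
\[X_j\cup\{e\}\subset\dots\subset X_{m-j-1}\cup\{e\}.\]
These chains are symmetric and partition the new power set. The old chains with at least two members are those containing a set of size $\lfloor m/2\rfloor+1$. So the number of short chains is $\binom m{\lfloor m/2\rfloor+1}\ge\binom m2\ge2m$. All of them are safe for $e$.

Let each long chain inherit the label of its parent. It is safe for every point for which its parent was safe, so M2 holds for old points and old labels. By M3, for each old point there is a short chain safe for it. Choose one per point, and give these chains, at most $m$ in number, the new label $m$. Then M2 holds for the label $m$ and all points, including $e$. Give the labels $0,\dots,m-1$ to $m$ further short chains, which secures M2 for $e$ and the old labels. Label the remaining chains arbitrarily.

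M3 holds for the old points by the long chains. It holds for $e$ by the short chain whose parent contains $\emptyset$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:actions}]
If $|S|=m$, the upper bound follows from Lemmas~\ref{lem:game} and~\ref{lem:menu}. If $|S|<m$, first add dummy outcomes, and let $G$ be effective for $X$ iff $X\cap S\in E(G)$. The new function is playable. The empty coalition is effective for $S$, so no dummy occurs in a representation.

For the lower bound, let agent $1$ name a set $X$ of size $\lfloor m/2\rfloor$ and let agent $2$ name a point $y$. The outcome is $y$ if $y\in X$, and $\min X$ otherwise. The other agents have one action each. In the resulting effectivity function, $E(\{1\})$ consists of the sets of size at least $\lfloor m/2\rfloor$. In any representation, each of the $w(m)$ sets of that exact size is forced by an action of agent $1$. No action forces two of them, since it would force their intersection, which is too small.
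\end{proof}

The cost need not fall on one agent alone. Fix $s\in S$, let $E(\emptyset)=\{S\}$, and let $E(N)$ consist of the non-empty sets. Let each single agent be effective for the sets containing $s$ and at least $\lfloor(m-1)/2\rfloor$ other points. Let every other coalition be effective for all sets containing $s$. This function is playable, and by the argument just given \emph{every} agent needs at least $w(m-1)\ge w(m)/2$ actions.

Some restriction on $m$ is necessary. Take $n=2$ and $m\ge2$, keep $E(\emptyset)$ and $E(N)$ as above, and let $E(\{1\})=\{X:s\in X\}$ and $E(\{2\})=\{S\}$. Suppose agent $1$ chooses among at most $m$ rows. Every column then contains each outcome exactly once. One row is constantly $s$, so the others force $S\setminus\{s\}$, which is not allowed. Thus at least $m+1$ actions are needed, and $m+1>w(m)$ for $m=2,3$. On the other hand, $w(m)+m$ actions suffice for all $n$ and $m$. To get a menu of that size, take any symmetric chain partition \cite{btk} and add one copy of the chain $\{S\}$ for each label.

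\section{Realising Distributed Knowledge}\label{sec:knowledge}

We now turn to covers, for which only the relations $R_G$ matter. We record an upper bound first, and then show that its dependence on $n$ is of the right kind.

\subsection{An Upper Bound}

Each agent keeps a possibly outdated copy of the state, and a group trusts its most recent copy. Recency is recorded by a bounded time-stamp system \cite{il}, here made of handshake bits as in \cite{peterson}.

\begin{proposition}\label{prop:upper}
Every pseudomodel with at most $m$ states has a cover with at most $2^{n-1}m$ local states per agent and at most $2^{n(n-1)}m^n$ global states.
\end{proposition}

\begin{proof}
Consider tuples $(s,(v_i)_i,(b_{ij})_{i\ne j})$, where $s\in S$, each $v_i$ is an $R_N$-class, and each $b_{ij}$ is a bit. For $i<j$, call $j$ \emph{newer} than $i$ if $b_{ij}=b_{ji}$, and $i$ newer than $j$ otherwise. Let $T$ consist of the tuples in which this relation is a linear order and, for every non-empty $G$, the newest member $i$ of $G$ has $v_i\subseteq[s]_G$. Let $\ell_i$ return $(v_i,(b_{ij})_{j\ne i})$ and let $f$ return $s$. Taking all $v_i=[s]_N$ and all bits zero shows that $f$ is onto.
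\begin{description}
\item[R1] If $t\sim_Gu$, then $G$ has the same newest member $i$ in $t$ and in $u$, with the same $v_i$. So $[f(t)]_G$ and $[f(u)]_G$ intersect, and are equal.
\item[R2] Let $f(t)=s\mathrel{R_G}s'$. Replace $s$ by $s'$ and keep the local states of $G$. For the agents $j\notin G$, put $v_j=[s']_N$, and reset their bits so that they are linearly ordered and newer than all members of $G$. The condition for $H\subseteq G$ still holds, because $[s']_H=[s]_H$. Any other $H$ has its newest member outside $G$, and $[s']_N\subseteq[s']_H$.
\end{description}
The bound on local states is immediate. A global state is determined by the bits, by $s$, and by the $v_i$ of all agents except the newest, whose value is $[s]_N$.
\end{proof}

\subsection{Lower Bounds}

We will exhibit pseudomodels in which each additional bit doubles the number of states but triples our lower bound on local states. The factor three comes from the following lemma. Its proof counts two-coloured triples in the manner of Goodman \cite{goodman}.

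\begin{lemma}\label{lem:graph}
Let $d>0$, and let each edge of a simple graph on $p\ge1$ vertices be red or blue. Suppose that every vertex meets edges of both colours, and that every edge lies in at least $d$ monochromatic triangles. Then $p\ge3d$.
\end{lemma}

\begin{proof}
Let $x_v$ and $y_v$ be the red and blue degrees of $v$. Both are at least $d$. There are $\sum_vx_vy_v$ triples $(v,u,u')$ with $vu$ red and $vu'$ blue. We sort them by the status of $uu'$.
\begin{description}
\item[$uu'$ is red.] Given $u$ and its red neighbour $v$, the vertex $u'$ is a red neighbour of $u$ but not of $v$. This leaves at most $x_u-d$ choices, so there are at most $\sum_ux_u(x_u-d)$ such triples.
\item[$uu'$ is blue.] Symmetrically, there are at most $\sum_{u'}y_{u'}(y_{u'}-d)$ such triples.
\item[$uu'$ is not an edge.] Counting from $u$ gives at most $\sum_ux_u(p-x_u-y_u)$ triples. Counting from $u'$ gives at most $\sum_{u'}y_{u'}(p-x_{u'}-y_{u'})$. We use the mean of the two bounds.
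\end{description}
It follows that the degrees $x,y$ of some vertex satisfy
\[xy\le x(x-d)+y(y-d)+\tfrac12(x+y)(p-x-y),\]
that is,
\[2xy\le(x-y)^2+(x+y)(p-2d).\]
By symmetry assume $x\ge y$, and suppose $p<3d$. Then $0\le x-y\le p-2y<d$, so
\[2xy<d(x-y)+d(x+y)=2dx\le2xy,\]
a contradiction.
\end{proof}

\begin{definition}
Let $k\ge0$, $q\ge1$ and $2k+1\le n$. The \emph{tower} $P_{k,q}$ has as states the tuples $(x_1,\dots,x_k,z)\in\{0,1\}^k\times\{1,\dots,q\}$. A group $G$ \emph{sees} $x_j$ if $|N\setminus G|<2j$, and sees $z$ if $G=N$. Two states are $R_G$-related iff they agree on all coordinates that $G$ sees.
\end{definition}

Larger groups see more. So the tower, with any valuation and any playable effectivity functions, is a pseudomodel with $2^kq$ states.

The next proof repeatedly fixes some local states and passes to those compatible with them. This plan is borrowed from the lower bound for time-stamps of Israeli and Li \cite{il}. Here, however, nothing is assumed about how the cover encodes information.

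\begin{lemma}\label{lem:tower}
In any cover of $P_{k,q}$, let $0\le j\le k$, let $I$ be a set of $2j+1$ agents, and let $U$ be a class of $\sim_{N\setminus I}$. Then
\[\sum_{i\in I}|\ell_i(U)|\ge3^jq.\]
\end{lemma}

\begin{proof}
By induction on $j$. For $j=0$, let $I=\{i\}$. The group $N\setminus\{i\}$ does not see $z$, so by R2 all $q$ values of $z$ occur in $f(U)$. By R1 for $N$, members of $U$ with different values of $z$ have different local states for $i$.

Now let $j\ge1$. Form a graph on the vertex set
\[\{(i,\ell_i(u)):i\in I,\ u\in U\},\]
whose size is the sum to be bounded. Say that $u\in U$ \emph{contains} the vertices $(i,\ell_i(u))$, $i\in I$. Call $u$ red if $x_j=0$ in $f(u)$, and blue otherwise. Join two distinct vertices if some $u\in U$ contains both, and give the edge the colour of $u$. We check the hypotheses of Lemma~\ref{lem:graph} with $d=3^{j-1}q$.

Consider an edge. Its ends belong to two different agents $i,i'$. Put $I'=I\setminus\{i,i'\}$. The members of $U$ containing both ends form a class $U'$ of $\sim_{N\setminus I'}$. As $|I'|=2j-1$, the group $N\setminus I'$ sees $x_j$. By R1 all members of $U'$ have the same colour, so the colour of the edge is well defined. By the induction hypothesis, at least $d$ vertices belonging to agents in $I'$ are contained in members of $U'$. Each of them forms a monochromatic triangle with the edge.

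Next consider a vertex $(i,\ell_i(u))$. The group $(N\setminus I)\cup\{i\}$ omits $2j$ agents, so it does not see $x_j$. By R2 the vertex is also contained in a member of $U$ whose colour is opposite to that of $u$. Since $|I|\ge3$, the vertex meets edges of both colours.

Lemma~\ref{lem:graph} now gives at least $3d=3^jq$ vertices.
\end{proof}

\begin{theorem}\label{th:lower}
Let $k\ge0$, $2k+1\le n$ and $2^k\le m$, and put $q=\lfloor m/2^k\rfloor$. The tower $P_{k,q}$ has at most $m$ states, and every cover of it satisfies
\[\max_i|\ell_i(T)|\ge\frac{(3/2)^k}{4k+2}\,m
\qquad\text{and}\qquad
|T|\ge3^{k(n-k-1)}\Bigl(\frac m{2^{k+1}n}\Bigr)^{n}.\]
\end{theorem}

\begin{proof}
Note that $q\ge m/2^{k+1}$. The first bound follows from Lemma~\ref{lem:tower} with $j=k$, by taking the largest of the $2k+1$ summands.

For the second, let $c_r$ be the least size of a class of $\sim_{N\setminus I}$, over all $I$ with $|I|=r$. Then $c_0\ge1$ and $c_n=|T|$. Let $U$ be such a class for some $r\ge1$, and put $j_r=\min(k,\lfloor(r-1)/2\rfloor)$. Choose $I'\subseteq I$ of size $2j_r+1$. The class $U$ includes a class of $\sim_{N\setminus I'}$. So by Lemma~\ref{lem:tower}, some $i\in I$ has at least $3^{j_r}q/n$ local states on $U$. These split $U$ into as many classes of $\sim_{(N\setminus I)\cup\{i\}}$. Hence
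\[c_r\ge\frac{3^{j_r}q}{n}\,c_{r-1}.\]
Multiply these inequalities, using $\sum_{r=1}^nj_r=k(k-1)+k(n-2k)=k(n-k-1)$.
\end{proof}

\section{Realising both Ability and Knowledge}\label{sec:both}

It remains to connect game forms and covers with logical equivalence. Call a pseudomodel \emph{named} if for each state $s$ there is an atom $p_s$ true at $s$ only.

\begin{lemma}\label{lem:real}
Consider a system, a pseudomodel $M$, and a surjection $f:T\to S$ that preserves the valuation. Suppose that R1 and R2 hold, together with
\begin{description}
\item[R3] for every $t\in T$, the game form $f\circ o_t$ represents $E(f(t))$.
\end{description}
Then the system realises $M$ via $f$. Conversely, if $M$ is named and the system realises $M$ via $f$, then R1--R3 hold.
\end{lemma}

\begin{proof}
The first claim is proved by induction on formulas. The cases of $K_i$ and $D_G$ follow from R1 and R2. So does the case of $C_G$, since R1 projects paths and R2 lifts them. For $[H]\phi$, let $X$ be the truth set of $\phi$ in $M$. By the induction hypothesis its truth set in the system is $f^{-1}(X)$. A joint action forces $f^{-1}(X)$ in $o_t$ iff it forces $X$ in $f\circ o_t$, so R3 applies.

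For the converse, let $p_X=\bigvee_{s\in X}p_s$. This formula defines $X$ in $M$ and $f^{-1}(X)$ in the system. Agreement of $t$ and $f(t)$ on $D_Gp_{[f(t)]_G}$ gives R1. Agreement on the formulas $\neg D_G\neg p_s$ gives R2, and agreement on the formulas $[H]p_X$ gives R3.
\end{proof}

\begin{theorem}\label{th:main}
Let $n\ge2$.
\begin{enumerate}
\item If $m\ge7$, then $\act(n,m)=\binom m{\lfloor m/2\rfloor}$.
\item If $m\ge2^{n/2}$, then
\[\frac{(3/2)^{\lfloor(n-1)/2\rfloor}}{2n}\,m\le\loc(n,m)\le2^{n-1}m.\]
\item If $m\ge2^{n/6}$ and $n$ exceeds an absolute constant, then
\[2^{n^2/20}m^n\le\glob(n,m)\le2^{n(n-1)}m^n.\]
\end{enumerate}
For $m\ge7$, every pseudomodel with at most $m$ states has a realisation that meets all three upper bounds at once.
\end{theorem}

\begin{proof}
\emph{Upper bounds.} Given $M$, take the cover of Proposition~\ref{prop:upper} and give each $t$ the valuation of $f(t)$. Choose $\iota:S\to T$ with $f\circ\iota$ the identity. Using one menu for all states $s$, represent $E(s)$ by a game form $g_s$ as in Section~\ref{sec:ability}. For $m\ge7$ the menu can be taken of size $w(m)$. Put $o_t=\iota\circ g_{f(t)}$. Then $f\circ o_t=g_{f(t)}$, so R3 holds and the system realises $M$ by Lemma~\ref{lem:real}.

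\emph{Lower bounds.} For (1), take a named pseudomodel with $m$ states in which every $E(s)$ is the extremal function of Theorem~\ref{th:actions}. By R3, agent $1$ has at least $w(m)$ actions in every realisation, however many states it has.

For (2) and (3), take a named tower. By Lemma~\ref{lem:real} every realisation of it is a cover, so Theorem~\ref{th:lower} applies. The choice $k=\lfloor(n-1)/2\rfloor$ gives (2). The choice $k=\lfloor n/6\rfloor$ gives
\begin{align*}
\log_2\frac{|T|}{m^n}&\ge k(n-k-1)\log_23-n(k+1+\log_2n)\\
&=\Bigl(\frac5{36}\log_23-\frac16\Bigr)n^2-O(n\log n).
\end{align*}
The coefficient of $n^2$ exceeds $0.053$, which proves (3).
\end{proof}

\section{Conclusions}\label{sec:concl}

We have measured the cost of turning the pseudomodels of epistemic coalition logic into concrete systems. For $m\ge7$, the number of actions that one agent may need for her own abilities already suffices for the abilities of all coalitions, whatever the number of agents. For $m\ge2^{n/2}$, an agent may need $\Theta(n)$ bits of local state beyond the $\log_2m$ bits that name a state.

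Three points are not settled here. For $2\le m\le6$ we have determined the number of actions only up to an additive term $m$. The constants in the exponents in Theorem~\ref{th:main}(2) and (3) do not match. Finally, when $m$ is subexponential in $n$, Theorem~\ref{th:lower} still applies with smaller $k$, but it no longer matches Proposition~\ref{prop:upper}.

\end{document}
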